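# Learning Overcomplete Context-Free Grammars from Unparsed Sentences using 4th Order Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a probabilistic context-free grammar from sentences alone is a classical problem. Published guarantees need the parse trees, tied rules, or anchor words together with limits on ambiguity. We give an algorithm that learns a *dense random* grammar with $n$ words and $k$ nonterminals from unparsed sentences, with polynomial time and sample size, for every $k\le n^2/\mathrm{polylog}(n)$. It is not told $k$. It recovers all rules up to an unavoidable change of basis, and hence the joint law of sentences and unlabeled parse trees. The algorithm reads only sentences of at most six words, and for such data its range of $k$ is optimal up to logarithmic factors. The main step separates the bracketings of a four-word sentence, using the fact that each has a concentrated spectrum in one unfolding of the probability tensor and a flat spectrum in another.

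## 1 Introduction

A probabilistic context-free grammar (PCFG) is a latent tree model whose topology is hidden and changes from one sample to the next. Such grammars are usually fitted by expectation maximization (Lari and Young, 1990), which may stop at a poor local optimum. Some assumption on the grammar is needed, since learning even probabilistic automata is as hard as learning noisy parities (Kearns et al., 1994).

Spectral algorithms have guarantees when the tree of every training sentence is supplied (Cohen et al., 2012). Hsu, Kakade and Liang (2012) asked what can be done efficiently without the trees. Their unmixing method learns grammars in which the topology is uniform, the two children of a node are drawn independently from one table, and there are at most as many hidden states as words. They found numerically that general rule probabilities are not identifiable, and they pointed to a large remaining gap between identifiability and algorithms.

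Other approaches relax the problem or restrict ambiguity. Bailly et al. (2013) minimize the nuclear norm of a partly observed Hankel matrix, without a finite sample recovery guarantee. Clark and Fijalkow (2020) give consistent estimators for grammars with anchor words and restricted ambiguity. Parley, Cagnetta and Wyart (2026) predict the sample complexity of classifying sentences from random grammars of uniform depth. None of these results learns a grammar in which all rules are present and unrelated, so that every bracketing of every sentence is possible.

Our goal is to solve this average-case problem, including the *overcomplete* case where nonterminals far outnumber words. We start from the quartet test of Ishteva, Park and Song (2012). They observed that the table of four leaves of a latent tree has low rank when unfolded along the true split, and has Kronecker structure when unfolded across it. All unfoldings have the same Frobenius norm, so the concentration of the spectrum reveals the split without knowledge of the number of hidden states. We apply this observation to a *sum* of topologies. In a given unfolding, the bracketings that agree with it form a low rank signal, and those that cross it act as noise of small spectral norm. This remains true until $k$ approaches $n^2$.

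The crossing bracketings cause a bias that more data does not remove. We remove it by a geometrically convergent iteration, and then obtain the rules by linear algebra. We prove recovery under deterministic conditions and show that random grammars satisfy them. To our knowledge, this is the first polynomial guarantee for dense overcomplete grammars from unparsed sentences.

Several ingredients come from elsewhere. Sums of tensors with low rank in different reshapings were studied by Tomioka and Suzuki (2013) and Li et al. (2020). Our two unfoldings also appear in work of Hrubeš, Wigderson and Yehudayoff (2011) on noncommutative circuits. The iteration uses the orthographic retraction of Absil and Malick (2012). The norm bounds use the iterated Khintchine method (Haagerup and Pisier, 1993; Bandeira et al., 2025).

## 2 Probabilistic Context-Free Grammars

A grammar has $n$ words, $k$ nonterminals, and a separate start symbol $S$. A rule rewrites $S$ or a nonterminal as an ordered pair of symbols, each a word or a nonterminal. There are thus four *types* of right-hand side. This is Chomsky normal form with one preterminal per word.

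**Factorization of the distribution.** Identify words $x,y$ with basis vectors of $\mathbb R^n$, and nonterminals $s,s',t$ with basis vectors of $V=\mathbb R^k$. The rules define four bilinear maps into $V$:
$$g(x,y)_t=\Pr(t\to xy),\qquad L(x,s)_t=\Pr(t\to xs),$$
$$R(s,x)_t=\Pr(t\to sx),\qquad M(s,s')_t=\Pr(t\to ss').$$
The corresponding scalar maps for $S$ are $P_2,\lambda,\rho,\beta$. The probability of a sentence with a given unlabeled tree is obtained by composing these maps along the tree. For example, $((xy)z)$ has probability $\rho(g(x,y),z)$.

Summing over trees gives the order $\ell$ tensor $P_\ell$ of probabilities of sentences of length $\ell$. We regard it as a multilinear form. A node whose two children are words is a *cherry*.

**Grammar learning.** A change of basis in $V$ alters the rules but not the probability of any bracketed sentence. We call two real weighted grammars *similar* if they differ in this way. Recovery up to similarity is the most one can ask in general. Indeed, if all rules are positive, any small change of basis fixing the all-ones vector gives another PCFG.

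**Random grammars.** Fix $p_0>0$ and a nonconstant random variable $\xi$ with values in $[0,1]$. Each left-hand side gives the four types arbitrary probabilities, each at least $p_0$. Each rule then receives an independent copy of $\xi$. The probability of a type is divided among its rules in proportion to these weights.

We only count sentences of length at most six, so a nonterminating derivation may be treated as a long sentence. Our main result is the following.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Let $n\ge n_0(p_0,\xi)$ and*
$$1\le k\le n^2/(\log n)^{c_0}.$$
*With probability at least $1-n^{-5}$, a random grammar satisfies the following for all $\eta,\zeta\in(0,1)$. Given $N\ge n^{c_0}\eta^{-2}\log(2/\zeta)$ independent unparsed sentences, the algorithm below runs in time $\mathrm{poly}(n,N)$. With probability at least $1-\zeta$, it returns $k$ and a weighted grammar similar to one whose weights are all within $\eta$ of the true rule probabilities.*

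The algorithm is not given $k$, the type probabilities, or the law of $\xi$.

## 3 Separating Bracketings without Knowing the Number of Nonterminals

Positive weights have a large mean component. We remove most of it by restricting each position to the $r=\lfloor n/2\rfloor$ orthonormal *contrasts* $(\mathbf e_{2i-1}-\mathbf e_{2i})/\sqrt2$. The letters $a,b,c,d,e,f$ denote contrasts, while $x,y$ denote words.

### 3.1 Unfolding the 4th Order Tensor

A nonterminal can have two further words on its right, two on its left, or one on each side. These contexts give linear functionals on $V$:
$$\phi(c,d)v=\rho(R(v,c),d),\qquad \psi(a,b)v=\lambda(a,L(b,v)),$$
$$\omega(a,d)v=\rho(L(a,v),d)+\lambda(a,R(v,d)).$$
Listing the five trees with four leaves gives, for arbitrary arguments,
$$P_4(a,b,c,d)=\phi(c,d)g(a,b)+\psi(a,b)g(c,d)+\beta(g(a,b),g(c,d))+\omega(a,d)g(b,c).\tag{1}$$

Let $\alpha,\alpha'>0$ be scale factors, used only in the analysis. Let $G,\Phi,\Psi,\Omega$ be the $k\times r^2$ matrices of $g/\alpha,\ \phi/\alpha',\ \psi/\alpha',\ \omega/\alpha'$ on contrasts, and put $\Gamma=\alpha\beta/\alpha'$.

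Let $\mathcal P$ be the restriction of $P_4/(\alpha\alpha')$ to contrasts. Write $\mathcal P=X+Y$, where $Y$ comes from the last term of (1). For a 4th order tensor $Z$, let $A(Z)$ be its unfolding with rows $(a,b)$ and columns $(c,d)$. Let $C(Z)$ be its unfolding with rows $(b,c)$ and columns $(a,d)$. Then (1) reads
$$\boxed{A(X)=G^\top\Phi+\Psi^\top G+G^\top\Gamma G,\qquad C(Y)=G^\top\Omega.}\tag{2}$$

Our first target is the row space $\mathcal G$ of $G$, which is unchanged by similarity.

### 3.2 Spectral Properties of the Unfoldings

By (2), $C(Y)$ has rank at most $k$. In contrast, $C(X)$ is, up to a permutation of indices, a sum of Kronecker products of $r\times r$ matrices. It may have full rank, so the rank of $C(\mathcal P)$ need not reveal anything.

The spectrum is more informative. A term of Frobenius norm about $\sqrt k$ has singular values near $1$ when it is spread over $k$ directions, and near $\sqrt k/r$ when it is spread over $r^2$ directions. We therefore expect a gap after the $k$-th singular value of $C(\mathcal P)$ when $k\ll r^2$. Lemma 4 makes this precise.

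### 3.3 Removing the Bias

If $\mathcal G$ were known, projecting it out on both sides of $A(\mathcal P)$ would remove $X$ exactly. We do this with the current estimate of $\mathcal G$, and use the residual to improve the estimate of $Y$.

Let $\widehat{\mathcal P}=\mathcal P+\Delta$ be the empirical tensor, with unfoldings $\widehat A$ and $\widehat C$. We identify a tensor with its unfolding $C$ unless stated otherwise. Let $Y_0$ be the best rank $k$ approximation of $\widehat C$. In the singular bases of $\widehat C$, divide matrices into $2\times2$ blocks, with first block of size $k\times k$. We use four operations.

- $\Pi_0$ sets the $(2,2)$ block to zero.
- For $\tau$ in the range of $\Pi_0$, the rank $k$ matrix $Y(\tau)$ fills that block with $\tau_{21}\tau_{11}^{-1}\tau_{12}$.
- Let $\mathcal K$ consist of those $\tau$ for which each of the three blocks of $\tau-Y_0$ has spectral norm at most $\delta\sigma_k(\widehat C)$. The map $\mathrm{clip}$ is the Frobenius projection onto this convex set. It truncates the singular values of the three blocks.
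- Given a subspace $\widehat{\mathcal G}$ and a vector $u$, let $J$ and $J'$ project onto the orthogonal complements of $\widehat{\mathcal G}$ and $\widehat{\mathcal G}+\mathbb Ru$. Define $Q$ by $A(QZ)=J'A(Z)J$.

The extra vector $u$ will control the large rank one part of $\Gamma$, which the contrasts do not remove.

> **Algorithm 1.** $(k,\widehat{\mathcal G})=\mathrm{Quartet}(\widehat{\mathcal P},\kappa)$
>
> 1. Let $k$ be the number of singular values of $\widehat C$ above $\sigma_1(\widehat C)/(4\kappa^2)$.
> 2. Let $u$ be a top left singular vector of $\widehat A$. Set $\delta=\kappa^{-c_1}$ and $\tau=Y_0$.
> 3. Repeat: let $\widehat{\mathcal G}$ be the column space of $Y(\tau)$, and update
> $$\tau\leftarrow\mathrm{clip}\big(\tau+\Pi_0Q(\widehat{\mathcal P}-Y(\tau))\big).$$
> 4. Return $k$ and the column space of $Y(\tau)$.

Rescaling the input does not change the output, so $\alpha\alpha'$ need not be known.

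## 4 Recovery Conditions and Guarantee for Quartets

Suppose the rows $F_t$ of a matrix $F$ are $r\times r$ arrays. We write $[F]_{ij}$ for the space of tensors $\sum_tF_t\otimes h_t$, with $F_t$ in positions $i,j$ and arbitrary $h_t$ in the other positions. The *cosine* of two subspaces is the spectral norm of the product of their orthogonal projectors.

Let $\kappa\ge2$ and $\varepsilon>0$. We use the following conditions.

**(A1)** The matrices $\binom G\Phi$, $\binom G\Psi$ and $\Omega$ have full row rank, with singular values in $[1,\kappa]$. Also $\Gamma=\Gamma_0+\Gamma_1$, where $\|\Gamma_0\|\le\kappa$ and $\operatorname{rank}\Gamma_1\le1$.

**(A2)** The crossing unfoldings satisfy $\|C(X)\|\le\varepsilon$ and $\|A(Y)\|\le\varepsilon$.

**(A3)** The space $[G]_{23}$ has cosine at most $\varepsilon$ with each of $[G]_{12}$, $[\Psi]_{12}$, $[G]_{34}$, $[\Phi]_{34}$, and with $[v]_{12}$ for every single $r\times r$ array $v$.

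**(A4)** The same holds with $[\Omega]_{14}$ in place of $[G]_{23}$.

**Lemma 2.** *There are absolute constants $c_1<c_2$ such that the following holds when $\|\Delta\|_F\le\varepsilon\le\kappa^{-c_2}$. Under (A1)–(A2), step 1 finds the correct $k$. Under (A1)–(A4), the output after $j$ iterations satisfies*
$$\|P_{\widehat{\mathcal G}}-P_{\mathcal G}\|\le\kappa^{O(1)}\big(2^{-j}\sqrt k+\|\Delta\|_F\big).$$

See Appendix B for the proof. The bound has no term in $\varepsilon$, so the crossing bracketings leave no bias.

## 5 Building the Grammar from Quartets

**Algorithm.** A tree with a cherry in positions $i,i+1$ contributes a tensor in $[G]_{i,i+1}$. Once $\mathcal G$ is known, we can discard such trees by projection, without knowing their other rules. Suitable projections leave one unknown block of rules at a time.

> **Algorithm 2.** $\mathrm{BuildGrammar}(\widehat{\mathcal G},\widehat P_2,\dots,\widehat P_6)$
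>
> Take an orthonormal basis of $\widehat{\mathcal G}$ as the coordinates of $g$ on contrasts. Then solve the linear systems of Appendix C by least squares, in the following order.
>
> 1. Find $g$ on all words from $P_4$.
> 2. Find $\lambda,\rho$ from $P_3$.
> 3. Find $L,R$ on contrasts from $P_5$, and then $\beta$ from $P_4$.
> 4. Find $M$ from $P_5$ and $P_6$.
> 5. Find $L,R$ on all words from $P_5$.

**Recovery guarantee.** Put $D=\max\{n,k,\kappa,1/\alpha,1/\alpha'\}$. The following is proved in Appendix C.

**Lemma 3.** *Assume (A1) and (A3) with $\varepsilon\le\kappa^{-c_2}$, where $c_2$ is large enough. There is an absolute constant $c_3$ with the following property. Suppose $P_{\mathcal G}$ is known within $\nu\le D^{-c_3}$ in spectral norm, and $P_2,\dots,P_6$ within $\nu$ in Frobenius norm. Then Algorithm 2 recovers every rule within $D^{c_3}\nu$, up to similarity, in polynomial time.*

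## 6 Guarantees for Random Grammars

**Recovery conditions.** Random grammars satisfy our conditions up to the scale suggested in Section 3.2 (see Appendix D).

**Lemma 4.** *Let $k\le n^2/(\log n)^{c_0}$, with $c_0$ and $n$ large. With probability at least $1-n^{-6}$, conditions (A1)–(A3) hold with $\alpha\asymp n^{-1}$, $\alpha'\asymp n^{-1}k^{-3/2}$, $\kappa=\log n$ and*
$$\varepsilon=(\log n)^{O(1)}\big(\sqrt k/n+n^{-1/2}\big).$$
*Condition (A4) also holds after adding $(\log n)^{O(1)}k^{-1/2}$ to $\varepsilon$. The exponents are absolute and do not depend on $c_0$.*

The last term is not small when $k$ is small. In that case exact rank arguments suffice (see Appendix E).

**Lemma 5.** *Let $k\le n^{1/3}$. With probability at least $1-n^{-6}$ over the grammar, the following holds. From $k$ and an estimate of $P_3$ with error $\nu\le n^{-c_4}$, one can compute $P_{\mathcal G}$ within $n^{c_4}\nu$ in polynomial time. Here $c_4$ is absolute.*

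*Proof of Theorem 1.* The vector of empirical frequencies of sentences of length at most six has expected Euclidean error at most $N^{-1/2}$. By McDiarmid's inequality, its error is at most $(1+\sqrt{\log(1/\zeta)})/\sqrt N$ with probability $1-\zeta$. Restriction to contrasts does not increase the error.

Take $\kappa=\log n$ and $c_0$ large. By Lemmas 2 and 4, step 1 of Algorithm 1 finds $k$. If $k\le n^{1/3}$, use Lemma 5. Otherwise all four conditions hold with $\varepsilon\le\kappa^{-c_2}$, and we run $\lceil\log_2(nN)\rceil$ iterations.

In both cases we obtain $P_{\mathcal G}$ within $n^{O(1)}\sqrt{\log(2/\zeta)/N}$. Lemma 3, with $D=n^{O(1)}$, finishes the proof. ∎

**Parsing.** The guarantee extends to sentences much longer than those used in training.

**Corollary 6.** *Suppose the algorithm succeeds with accuracy $\eta$. Let $\widehat P(w,\mathcal T)$ be the weight it assigns to a sentence $w$ with unlabeled tree $\mathcal T$. Then for every $\ell$,*
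$$\sum_{|w|\le\ell}\sum_{\mathcal T}\big|\widehat P(w,\mathcal T)-P(w,\mathcal T)\big|\le\big(1+(n+k)^2\eta\big)^\ell-1 .$$
*If every rule has probability at least $\theta>\eta$, then each ratio $\widehat P(w,\mathcal T)/P(w,\mathcal T)$ lies between $(1-\eta/\theta)^{|w|}$ and $(1+\eta/\theta)^{|w|}$.*

*Proof.* By similarity, we may assume that the weights themselves are within $\eta$ of the truth. Put $z=(n+k)^2\eta$. Let $E_j$ be the total absolute error over leftmost derivations stopped after $j$ rules or on completion. Then $E_0=0$ and $E_{j+1}\le(1+z)E_j+z$. A derivation of $w$ uses $|w|-1$ rules, which gives the first claim. The second holds for each derivation, and hence for their sum. ∎

For uniform $\xi$ we have $\theta\ge n^{-O(1)}$ with high probability. Thus $\mathrm{poly}(n,\ell,1/\eta')$ samples give the posterior over unlabeled trees within a factor $1\pm\eta'$, for every sentence of length at most $\ell$.

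**Optimality of the range.** No method that uses the same data can handle many more nonterminals.

**Proposition 7.** *Let $\xi$ be uniform, $n\ge2$ and $k\ge2n^{\ell/3}$. Almost surely, $P_2,\dots,P_\ell$ do not determine the grammar up to similarity.*

*Proof.* The grammar has a density on a polytope of dimension $(k+1)((n+k)^2-4)\ge k^3+k^2$. The data are fewer than $2n^\ell<k^3$ polynomials on this polytope. By the constant rank theorem, almost every point lies on a fiber of local dimension greater than $k^2$. A similarity class has dimension at most $k^2$. ∎

So sentences of length at most six cannot handle $k\ge2n^2$, and length six is necessary once $k\ge2n^{5/3}$.

## 7 Conclusion

We have shown that dense random grammars can be learned from unparsed sentences in polynomial time, with nearly quadratically more nonterminals than words. The spectral difference between unfoldings, first used to select one tree, also separates trees that occur together. The result is theoretical: we have not optimized the exponents or run experiments. We do not treat very sparse grammars, or the range $k\gg n^2$, where longer sentences are necessary.

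---

# Appendix

## A Properties and Notation

An unmarked matrix norm is spectral, and $P_{\mathcal U}$ is the orthogonal projector onto $\mathcal U$.

**Subspaces.** If $Z,Z'$ both have rank $k$, with column projectors $P,P'$, then
$$\|P-P'\|=\|(I-P')P\|\le\|Z-Z'\|/\sigma_k(Z).\tag{3}$$
Projectors acting on disjoint positions of a tensor commute. For commuting projectors, $P_{\mathcal U+\mathcal W}\preceq P_{\mathcal U}+P_{\mathcal W}$. Adding unrestricted positions to a tensor does not change cosines.

**Khintchine inequality** (Lust-Piquard and Pisier, 1991). Let $\xi_i$ be independent, centered and bounded by $1$. Let $H_i$ be fixed $d\times d'$ matrices, and let $p\ge\max\{2,\log(d+d')\}$. Then
$$\Big(\mathbb E\big\|\textstyle\sum_i\xi_iH_i\big\|^p\Big)^{1/p}\le O(\sqrt p)\,\max\Big\{\big\|\sum_iH_iH_i^\top\big\|^{1/2},\ \big\|\sum_iH_i^\top H_i\big\|^{1/2}\Big\}.\tag{4}$$

**Decoupling** (see Vershynin, 2018, §6.1). If $(\xi'_i)$ is an independent copy of $(\xi_i)$, then
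$$\mathbb E\big\|\textstyle\sum_{i\ne j}\xi_i\xi_jH_{ij}\big\|^p\le4^p\,\mathbb E\big\|\sum_{i,j}\xi_i\xi'_jH_{ij}\big\|^p.\tag{5}$$

## B Recovery for Quartets: Proof of Lemma 2

Write $s\lesssim t$ for $s\le\kappa^{O(1)}t$, with an exponent independent of $c_1,c_2$. We choose these constants so that $10\varepsilon\le\delta\le1/10$.

**Initialization.** By (2) and (A1), the $k$ nonzero singular values of $Y$ lie in $[1,\kappa^2]$. By (A2), $\|\widehat C-Y\|\le2\varepsilon$. Hence $\sigma_k(\widehat C)\ge1-2\varepsilon$ and $\sigma_{k+1}(\widehat C)\le2\varepsilon$, so step 1 finds $k$.

It also follows that $\|Y_0-Y\|\le4\varepsilon$. Therefore $\tau_*=\Pi_0Y$ lies in $\mathcal K$, and $\|Y_0-\tau_*\|_F\lesssim\sqrt k$. Since $Y$ has rank $k$ and an invertible first block, $Y(\tau_*)=Y$.

By (3), applied to rows and to columns, $\Pi_0$ is within $O(\varepsilon)$ of the projector onto $[G]_{23}+[\Omega]_{14}$. Thus (A3)–(A4) give
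$$\|\Pi_0Z\|_F\lesssim\varepsilon\|Z\|_F\quad\text{for $Z$ in }\ [G]_{12}+[\Psi]_{12},\ \ [G]_{34}+[\Phi]_{34},\ \text{ or any }[v]_{12}.\tag{6}$$
For the two sums we used (A1), which bounds each of the two components of $Z$ by $\kappa\|Z\|_F$.

**The current estimate.** Let $\tau\in\mathcal K$ and $E=\|\tau-\tau_*\|_F$. Throughout $\mathcal K$, the matrices $\tau_{21}\tau_{11}^{-1}$ and $\tau_{11}^{-1}\tau_{12}$ have norm at most $2\delta$. Differentiating the formula for $Y(\tau)$ along the segment from $\tau_*$ to $\tau$ gives
$$\|Y(\tau)-Y\|\lesssim\delta,\qquad\|Y(\tau)-Y\|_F\lesssim E.$$
We have $JG^\top=J(Y-Y(\tau))\Omega^\dagger$ and $J'=J'J$. Together with (3), this yields
$$\|P_{\widehat{\mathcal G}}-P_{\mathcal G}\|\lesssim\delta,\qquad\|J'G^\top\|_F\le\|JG^\top\|_F\lesssim E.\tag{7}$$
Also $J'=J-vv^\top$, where $v$ is a unit vector or zero.

**One iteration.** Since $\Pi_0Y(\tau)=\tau$, the error before clipping is
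$$-\Pi_0(I-Q)(Y-Y(\tau))+\Pi_0QX+\Pi_0Q\Delta.\tag{8}$$
With subscripts indicating positions,
$$I-Q=(P_{\widehat{\mathcal G}})_{12}+(vv^\top)_{12}+(P_{\widehat{\mathcal G}})_{34}J'_{12}.$$
By (6) and (7), $\|\Pi_0(I-Q)\|\lesssim\delta$. So the first term of (8) has Frobenius norm $\lesssim\delta E$.

For the second term, (2) gives
$$A(QX)=J'G^\top\Phi J+J'\Psi^\top GJ+J'G^\top\Gamma_0GJ+J'G^\top\Gamma_1GJ .$$
We bound the image of each summand under $\Pi_0$.

1. Replacing $J$ by $I-P_{\mathcal G}$ changes the first summand by $\lesssim\delta E$ in Frobenius norm. The result lies in $[G]_{34}+[\Phi]_{34}$ and has Frobenius norm $\lesssim E$, so (6) applies.
2. Replacing $J'$ by $I-P_{\mathcal G}-vv^\top$ changes the second summand by $\lesssim\delta E$. The result is a sum of elements of $[G]_{12}+[\Psi]_{12}$ and $[v]_{12}$, each of Frobenius norm $\lesssim E$. Again (6) applies.
3. The third summand has Frobenius norm at most $\|J'G^\top\|\,\|\Gamma_0\|\,\|GJ\|_F\lesssim\delta E$.
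4. Put $W=\widehat A-G^\top\Gamma_1G$. Then $\|W\|\lesssim1$ by (A1)–(A2). Since $J'u=0$ and $\Gamma_1$ has rank at most one, $\|J'\widehat A\|\le\sigma_2(\widehat A)\le\|W\|$. Hence
$$\|J'G^\top\Gamma_1\|\le\|J'G^\top\Gamma_1G\|\le2\|W\|\lesssim1 .$$
The fourth summand therefore has Frobenius norm $\lesssim E$. It has rank at most one, so it lies in some $[v']_{12}$ and (6) applies.

Thus (8) has Frobenius norm at most $\kappa^{O(1)}\delta E+\|\Delta\|_F$. For large $c_1$ this is at most $E/2+\|\Delta\|_F$. Clipping cannot increase the distance to $\tau_*\in\mathcal K$. Iterating and applying (3) proves the lemma. ∎

## C Recovery of the Rules: Proof of Lemma 3

**Separating trees.** Let $I$ be a set of at most three consecutive positions. Let $\Pi_i$ project onto $[G]_{i,i+1}$, and let $\Pi_I$ project onto $\mathcal G_I=\sum_{i\in I}[G]_{i,i+1}$. If $|I|=3$, the two outer projectors commute, and the sum of their ranges has cosine at most $2\varepsilon$ with the middle space. In all cases we obtain
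$$\textstyle\sum_{i\in I}\Pi_i\succeq(1-2\varepsilon)\Pi_I.\tag{9}$$
This gives two stable operations.

- *Splitting.* A sum of elements of two subspaces with cosine at most $2\varepsilon$ determines both summands.
- *Isolation.* Suppose $\|\Pi_iZ\|_F\lesssim\varepsilon\|Z\|_F$ for all $i\in I$. Then (9) gives $\|(\mathrm{Id}-\Pi_I)Z\|_F\ge\|Z\|_F/2$. So on a subspace of such tensors, $Z$ is determined by its class modulo $\mathcal G_I$.

We first describe the algorithm with exact data. Choosing a basis of $\mathcal G$ fixes a basis of $V$, in which we express all maps.

Let $\phi^\circ,\psi^\circ$ be the components of $\phi,\psi$ on contrasts that are orthogonal to $\mathcal G$. They have rank $k$ by (A1). By (A1) and (A3), a tensor with $\phi^\circ$ in positions $i,i+1$ has cosine $\lesssim\varepsilon$ with $[G]_{i-1,i}$. The same holds for $\psi^\circ$ and $[G]_{i+1,i+2}$.

Split $\mathcal P$ into $X\in[G]_{12}+[G]_{34}$ and $Y\in[G]_{23}$. By (2), the matrices $A(X)(\mathrm{Id}-P_{\mathcal G})$ and $(\mathrm{Id}-P_{\mathcal G})A(X)$ give $\phi^\circ$ and $\psi^\circ$. The algorithm performs this on the unnormalized tensor $P_4$.

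**Step 1: the map $g$.** Fix a word $x$. By (1), as a tensor in $b,c,d$,
$$P_4(x,b,c,d)=\phi^\circ(c,d)g(x,b)+\omega(x,d)g(b,c)+\text{a term with $G$ in $(c,d)$}.$$
Isolation gives $g(x,b)$. Splitting the remainder gives $\omega(x,d)$.

For two words $x,y$, the array $P_4(x,y,c,d)-\omega(x,d)g(y,c)$ is now known. It equals $\phi^\circ(c,d)g(x,y)$ modulo $\mathcal G$, and so gives $g(x,y)$.

**Step 2: the maps $\lambda,\rho$.** Splitting
$$P_3(a,b,c)=\rho(g(a,b),c)+\lambda(a,g(b,c))\tag{10}$$
gives both maps on contrasts. The second term of $P_3(a,b,x)$ is then known, so the first gives $\rho(\cdot,x)$. Similarly, $P_3(x,b,c)$ gives $\lambda(x,\cdot)$.

**Step 3: the maps $L,R$ on contrasts, and $\beta$.** The only tree on five leaves with no cherry starting at position $2$, $3$ or $4$ is the left comb. Hence
$$P_5(a,b,c,d,e)\equiv\phi^\circ(d,e)\,R(g(a,b),c)\pmod{\mathcal G_{\{2,3,4\}}}.$$
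The right side lies in $[G]_{12}$, so it is nearly orthogonal to $[G]_{23}$. Its factor $\phi^\circ$ makes it nearly orthogonal to $[G]_{34}$ and orthogonal to $[G]_{45}$. Isolation therefore gives $R(\cdot,c)$.

The mirror argument gives $L(c,\cdot)$. Now $\phi,\psi,\omega$ are known on contrasts, and (1) gives $\beta$.

**Step 4: the map $M$.** Subtract from $P_5$ all trees that do not use $M$. The remainder is
$$\rho\big(M(g(a,b),g(c,d)),e\big)+\lambda\big(a,M(g(b,c),g(d,e))\big).$$
These terms lie in $[G]_{12}$ and $[G]_{23}$. Splitting gives the composite maps $\rho(M(\cdot,\cdot),e)$ and $\lambda(a,M(\cdot,\cdot))$.

A tree on six leaves uses $M$ at most once, since $M$ occurs only below the root and each of its children spans at least two words. If that node spans five words, the tree can be evaluated using the composite maps. Subtract these trees from $P_6$, together with those that do not use $M$.

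In each remaining tree, $M$ joins two adjacent cherries. All but one of these trees have a cherry starting at position $1$ or $2$. So the remainder is congruent to
$$\psi^\circ(a,b)\,M(g(c,d),g(e,f))\pmod{\mathcal G_{\{1,2\}}}.$$
Isolation gives $M$.

**Step 5: the maps $L,R$ on words.** In $P_5(a,b,x,d,e)$, every tree in which $x$ belongs to a cherry is now known. After subtracting these trees, we have
$$\phi(d,e)R(g(a,b),x)+\psi(a,b)L(x,g(d,e))$$
plus trees with cherries at both $(a,b)$ and $(d,e)$. Projecting $(d,e)$ off $\mathcal G$ leaves $\phi^\circ(d,e)R(g(a,b),x)$, which gives $R(\cdot,x)$. Projecting $(a,b)$ instead gives $L(x,\cdot)$.

The remaining start rules are the entries of $P_2$.

**Stability.** Let the rows of $\widehat G$ be the chosen orthonormal basis. Compare the output with the true grammar in the basis where $g$ on contrasts equals $\widehat GP_{\mathcal G}$. By (A1), this change of basis and its inverse have norm $D^{O(1)}$. The nonzero singular values of $g,\phi^\circ,\psi^\circ$ on contrasts are then at least $D^{-O(1)}$.

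Inequality (9) also holds for $\widehat{\mathcal G}$, with $\varepsilon+2\nu$ in place of $\varepsilon$. Thus the true and estimated $\Pi_I$ are spectral projectors across a constant gap, and they differ by $O(\nu)$.

The algorithm has a constant number of stages. Each evaluates polynomials of bounded degree, performs a splitting, or solves an injective linear system. These systems have polynomial size and smallest singular value at least $D^{-O(1)}$. Each stage therefore multiplies the error by at most $D^{O(1)}$. ∎

## D Recovery Conditions for Random Grammars: Proof of Lemma 4

Constants may now depend on $p_0$ and $\xi$, and $\widetilde O$ hides an absolute power of $\log n$. Each of the boundedly many estimates below fails with probability at most $n^{-10}$.

### D.1 A Bound for Random Networks

Consider a network of at most four independent arrays, each with independent, centered, bounded entries. Each index is an edge of dimension at most $n^2$. It either joins two different arrays and is summed over, or joins one array to a *row* or *column* terminal. The network defines a matrix $H$.

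Let $\mathrm{vol}$ be the product of all edge dimensions. Let $\mathrm{cut}$ be the smallest product of dimensions across a cut separating the two terminals.

**Lemma 8.** $\|H\|^2=\widetilde O(\mathrm{vol}/\mathrm{cut})$, *both in moments of order $\Theta(\log n)$ and with probability $1-n^{-10}$.*

*Proof.* The two quantities on the right of (4) are the norms of the $H_i$ placed side by side and on top of one another. Apply (4) to each array in turn. This bounds the moment by $\widetilde O(1)$ times the largest norm among at most $16$ deterministic matrices, one for each assignment of the arrays to the row or column side.

Each such matrix is a Kronecker product over edges. An edge with ends on opposite sides contributes an identity matrix. An edge of dimension $d$ with both ends on one side contributes a vector of norm $\sqrt d$. This proves the moment bound, and Markov's inequality gives the tail bound. ∎

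If an array occurs twice, we separate the *coincident* terms, in which both occurrences use the same entry. By (5), the other terms obey the bound for independent arrays.

### D.2 Reduction to Independent Entries

Multiply $g$ by $n^2$, the maps $L,R,\lambda,\rho$ by $nk$, and $\beta$ by $k^2$. This multiplies every term of (1) by $n^4k^2$.

By Hoeffding's inequality, the normalizing sums for all types involving a word are of the order of their expectations. So all entries of $g,L,R,\lambda,\rho$ on contrasts are $O(1)$. Moreover, their sums of squares along any one contrast index are $\Theta(r)$, because $\xi$ is nonconstant.

Each such entry is computed from its own block of two or four weights. A swap within that block changes the sign of the entry, while preserving the law of the weights and all normalizing sums. We may therefore condition on the magnitudes and treat the signs as independent and uniform.

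If $k\ge\log n$, Hoeffding's inequality also gives $\beta=\gamma(\mathbb E\xi\cdot\mathbf 1\mathbf 1^\top+\beta_0)$. Here $\gamma=O(1)$, and $\beta_0$ has independent centered bounded entries and is independent of the other arrays. If $k<\log n$, we use only that the entries of $\beta$ are at most $k^2$. In particular, a type whose weights all vanish may be given any distribution.

Take $G=g/r$, and divide $\phi,\psi,\omega$ by $r\sqrt k$. Then $\Gamma=\beta/\sqrt k$. Write $\Omega=\Omega'+\Omega''$, where $\Omega'$ uses $(L,\rho)$ and $\Omega''$ uses $(\lambda,R)$.

### D.3 The Decoupled Terms

Put $h=\min(k,r)$, so that $k\le h^2$. Each $F\in\{G,\Phi,\Psi,\Omega',\Omega''\}$ is a network with one free nonterminal index and two free contrast indices. Its volume divided by the square of its normalization is $k$.

The arrays $\lambda,\rho$ are vertices of degree two. For computing cuts, we may thus regard $F$ as one vertex, with a nonterminal edge of dimension $k$ and two contrast edges of dimension at least $h$. There are three ways in which we join two such networks.

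| Matrix | Shared indices | Normalized volume | Cut at least | Squared norm |
|---|---|---|---|---|
| Gram matrix $FF'^\top$ | both contrasts | $k^2/r^2$ | $\min(k,h^2)=k$ | $\widetilde O(k/r^2)$ |
| Crossing unfolding $\sum_tG_t\otimes F_t$ | nonterminal | $k$ | $rh$ | $\widetilde O(k/(rh))$ |
| Overlap matrix | one contrast | $k^2/r$ | $\min(kh,k^2h,h^3)=kh$ | $\widetilde O(k/(rh))$ |

The overlap matrix is
$$H_{(t,a),(s,c)}=\sum_bF_s(a,b)F'_t(b,c),$$
with $F_s$ or $F'_t$ transposed as the positions require. It represents the inner product between two spaces in (A3) or (A4). Its norm therefore bounds their cosine up to a constant, once the singular values in (A1) are bounded below.

All three norms are $\widetilde O(\varepsilon_0)$, where $\varepsilon_0=\sqrt k/r+r^{-1/2}$.

### D.4 The Coincident Terms and the Conditions

**Condition (A1).** The cross products $G\Phi^\top$, $G\Psi^\top$ and $\Omega'\Omega''^\top$ have no repeated array.

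In $FF^\top$, coincidences in $g$, $L$ or $R$ give a diagonal matrix with entries $\Theta(1)$, by the sums of squares in D.2. After that array is decoupled, a coincidence in $\lambda$ or $\rho$ can remain. Summing over its contrast index gives a weight $O(r)$, times a two-array network with volume $k^3r$ and cut $k$. The normalized norm of this term is
$$\widetilde O\big(r\cdot k\sqrt r/(r^2k)\big)=\widetilde O(r^{-1/2}).$$
So each Gram matrix required in (A1) is within $\widetilde O(\varepsilon_0)=o(1)$ of a diagonal matrix with entries $\Theta(1)$. Adjusting $\alpha,\alpha'$ by constants puts the singular values in $[1,O(1)]$.

It remains to decompose $\Gamma$. Lemma 8 gives $\|\beta_0\|=O(\sqrt{k\log n})$, which suffices whenever $\gamma=O(1)$. By Hoeffding's inequality, this holds as soon as $k^2$ exceeds a large constant times $\log n$. For smaller $k$, the entries of $\beta$ are nonnegative with sum at most $k^2$, so $\|\Gamma\|=O(k^{3/2})=O((\log n)^{3/4})$. Thus (A1) holds with $\kappa=\log n$.

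**Condition (A2).** The table covers every term except the crossing unfolding of $G^\top\Gamma G$, whose normalization is $r^2\sqrt k$.

If $k<\log n$, this term is a sum of $k^2$ Kronecker products, and $\|g_t\|=\widetilde O(\sqrt r)$ bounds it by $\widetilde O(1/r)$. Otherwise it has three parts, which we bound before normalization.

- The mean of $\beta$ gives a Kronecker product of two copies of $\sum_tg_t$, up to transposition. Its norm is $\widetilde O(kr)$ by (4).
- The decoupled network $g,\beta_0,g$ has volume $k^2r^4$ and cut $r^2$. Its norm is $\widetilde O(kr)$.
- Coincidences in $g$ force $(a,b)=(c,d)$. They give a matrix with at most one nonzero entry in each row and column, of size $O(k)$.

The normalized total is $\widetilde O(\sqrt k/r)$.

**Conditions (A3)–(A4), overlaps.** Up to mirror symmetry, three of the required pairs contain a repeated array.

- For $G$ with $G$, coincidences force $s=t$ and $a=b=c$. They give a diagonal matrix of norm $O(r^{-2})$.
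- For $\Psi$ with $\Omega'$, the unnormalized matrix is
$$H_{(s,d),(t,b)}=\sum_{a,i,j}\lambda(a,i)\,L(b,s)_i\,L(a,t)_j\,\rho(j,d).$$
Coincidences force $a=b$, $s=t$ and $i=j$. They give a block diagonal matrix with $r\times r$ blocks and entries $O(k)$. After division by $r^2k$, its norm is $O(1/r)$.
- For $\Psi$ with $\Omega''$, coincidences in $\lambda$ give
$$\sum_i\Big(\sum_a\lambda(a,i)^2\Big)L(b,s)_i\,R(t,d)_i .$$
This is $O(r)$ times a network with volume $k^3r^2$ and cut $\min(kr,k^3)$. Its normalized norm is $\widetilde O(r^{-1/2}+k^{-1})$. It enters only (A4).

**Conditions (A3)–(A4), single arrays.** Apply Cauchy–Schwarz to the rows or columns of $v$. This bounds the cosine of $[v]_{12}$ with $[G]_{23}$ or $[\Omega]_{14}$ by
$$\sup\ \sum_tz_t\,p^\top F_t\,q\qquad\text{over unit vectors }z\in\mathbb R^k,\ p,q\in\mathbb R^r,$$
with $F=G$ or $F=\Omega$, respectively.

For fixed vectors and $F=G$, the sum is subgaussian with parameter $O(1/r)$. A net of size $e^{O(k+r)}$ bounds the supremum by $O(\sqrt{k+r}/r)=O(\varepsilon_0)$.

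For $F=\Omega'$, condition on $\rho$. The parameter is $O(\|\rho\|/(r\sqrt k))$, and $\|\rho\|=\widetilde O(\sqrt{k+r})$. The same net gives
$$\widetilde O\big((k+r)/(r\sqrt k)\big)=\widetilde O\big(\sqrt k/r+k^{-1/2}\big).$$
The case of $\Omega''$ is symmetric. Undoing the scaling of D.2 gives the stated orders of $\alpha$ and $\alpha'$. ∎

## E Few Nonterminals: Proof of Lemma 5

Keep the scaling of D.2, and fix two distinct contrasts $b,b'$. View $\lambda$, $\rho$, $g(b,\cdot)$ and $g(\cdot,b)$ as $k\times r$ matrices. Consider the three stacked matrices
$$\big(\rho;\,g(b,\cdot);\,g(b',\cdot)\big),\qquad\big(\lambda;\,g(\cdot,b);\,g(\cdot,b')\big),\qquad(\lambda;\rho).$$
Their Gram matrices have diagonal entries $\Theta(r)$ and other entries $O(\sqrt{r\log n})$. Since $k\sqrt{r\log n}=o(r)$, all their singular values are $\Theta(\sqrt r)$.

By (10), the slice $P_3(\cdot,b,\cdot)$ is proportional to
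$$\big(g(\cdot,b);\,\lambda\big)^\top\big(\rho;\,g(b,\cdot)\big).$$
It has rank $2k$. The row spaces of the slices at $b$ and $b'$ intersect exactly in the row space of $\rho$, and their other principal angles are bounded below by a constant. So the row space of $\rho$ is the top $k$-dimensional eigenspace of the sum of the two projectors, with a constant gap. The column spaces give the row space of $\lambda$ in the same way.

We now know the kernels $K_\lambda,K_\rho\subset\mathbb R^r$. The restriction of $g$ to $K_\lambda\otimes K_\rho$ still has singular values $\Theta(r)$. Indeed, given $\lambda$ and $\rho$, the removed part has at most $2k^2r$ coordinates in an orthonormal basis. Each is $O(\sqrt{\log n})$ by Hoeffding's inequality, so the removed part has norm $o(r)$.

Choose the basis of $V$ in which $\rho$ is a given orthonormal basis of its row space. We use (10) four times, now with $a,b,c$ ranging over $\mathbb R^r$.

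1. For $a\in K_\lambda$, the second term vanishes. This gives $g$ on $K_\lambda\times\mathbb R^r$.
2. For $b\in K_\lambda$ and $c\in K_\rho$, the first term vanishes and $g(b,c)$ is known. This gives $\lambda$.
3. For $b\in K_\lambda$, the second term is now known. This gives $g$ on $\mathbb R^r\times K_\lambda$.
4. For $c\in K_\lambda$, the second term is now known. Since $(\lambda;\rho)$ is well conditioned, so is the restriction of $\rho$ to $K_\lambda$. This gives $g$ on all contrasts, and hence $\mathcal G$.

There are boundedly many stages, and all spectral gaps and least singular values involved are at least $n^{-O(1)}$. So the error grows by a factor of at most $n^{O(1)}$. ∎
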